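# Learning using privileged information from a teacher who does not know the student

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning using privileged information (LUPI), introduced by Vapnik and Vashist, the fast rate of convergence comes from an Oracle defined by the best rule in the student's admissible set. Real privileged information, however, is usually prepared without reference to this set.

This paper asks what a teacher can achieve who knows the problem, but knows only that the student's rules belong to some wider family. For every family of finite VC dimension we show that, up to logarithmic factors, the answer is given by the combinatorial discrepancy of the family. The upper bound is attained with independent triplets whose privileged part has an average length of one bit. The lower bound holds for any privileged information of bounded average length and for any learning algorithm. For hyperplanes in $R^n$ the rate is $\ell^{-1/2-1/(2n)}$, strictly between the classical rate and the rate of the Oracle.

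*Keywords:* Privileged information, Learning with teacher, Oracle SVM, Rate of convergence, Discrepancy

## 1. Introduction: Must the teacher know the student?

A student who has $\ell$ examples approaches the best rule of an admissible set $H$ at a rate of order $1/\sqrt\ell$. Vapnik and Vashist (2009) showed that a teacher can improve this to almost $1/\ell$ by supplying the slacks of the best rule. One bit of each slack is enough. If the teacher says whether the best rule errs on the example, the student recovers the values of this rule and is left with a separable problem.

This information is made for one student: when $H$ changes, so does the Oracle. The descriptions of digits in Section 7.3 of their paper are of another kind, since an independent expert wrote them before learning began. Let us consider three situations in which such an expert may find himself.

1. The student will use a hyperplane in $R^n$, but the teacher does not know which coordinates the student can measure or what constraints the coefficients must satisfy.
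2. The student will use a small decision tree, but the teacher does not know which tests are allowed in its nodes.
3. The student will use a hyperplane in a low-dimensional feature space about which the teacher knows nothing.

Can one set of descriptions accelerate learning for all these possible students? We will show that the best rates are, up to logarithmic factors, $\ell^{-1/2-1/(2n)}$ in the first situation, at least as fast as $1/\ell$ in the second, and $1/\sqrt\ell$ in the third.

Formally, we are given a family $F$ of rules $f:X\to\{-1,1\}$. The examples $z_i=(x_i,y_i)$, $i=1,\dots,\ell$, are drawn independently from a measure $P$, and $R(f)=P\{y\ne f(x)\}$. The teacher knows $P$, $F$ and $\ell$. He attaches to each example a *description* $x_i^*$, a finite and possibly empty binary string, subject to the constraint

$$E\sum_{i=1}^{\ell}\operatorname{length}(x_i^*)\le b\ell ,\tag{1}$$

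where $b>0$ is fixed. The student does not know $P$. He receives the triplets $(x_i,x_i^*,y_i)$ and must choose a rule $f_\ell$ from a non-empty set $H\subset F$ that is *unknown to the teacher*.

Both restrictions matter. Without (1) the teacher could in effect transmit $P$. Without the requirement $f_\ell\in H$, which expresses what the student can use at the test stage, the Oracle for $F$ would serve everybody. We assume the usual measurability conditions throughout.

## 2. How the rate depends on what the teacher knows

### 2.1. Two models of a teacher

(A) In the first model the teacher describes every example separately. He chooses a conditional measure $P(x^*\mid x,y)$, so the triplets are independent and identically distributed, as the LUPI paradigm requires.

(B) In the second model the teacher sees the whole training set before writing the descriptions.

In either model the best guaranteed accuracy is

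$$\varepsilon(\ell)=\inf\ \sup_P\ \sup_{H\subset F}\ E\Big[R(f_\ell)-\inf_{f\in H}R(f)\Big],$$

where the first infimum is over the strategies of the teacher and the algorithms of the student. We write $\varepsilon_A$ and $\varepsilon_B$ for the two models. Clearly $\varepsilon_B\le\varepsilon_A$.

### 2.2. The key observation: the best signs instead of random signs

The *discrepancy* of the family $F$ is

$$D(k)=\max_{m\le k}\ \max_{x_1,\dots,x_m}\ \min_{\sigma\in\{-1,1\}^m}\ \sup_{f\in F}\Big|\sum_{i=1}^m\sigma_if(x_i)\Big|.\tag{2}$$

It makes no difference whether points may repeat, since equal points can be cancelled in pairs. Note that $D(1)=1$ and $D(2k)\le2D(k)$.

**Proposition 1.** *Let $F$ have VC dimension $h$, $1\le h<\infty$. There is a constant $C$, depending only on $h$ and $b$, such that for all $k\ge2$*

$$\frac{D(k)}{C\ln^2k}\ \le\ 1+\max_{\ell\le k}\ell\,\varepsilon_B(\ell)\ \le\ 1+\max_{\ell\le k}\ell\,\varepsilon_A(\ell)\ \le\ C\,D(k)\ln^6k .\tag{3}$$

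*In particular, for $0<\alpha\le1$ and in either model,*

$$\varepsilon(\ell)\le\ell^{-\alpha+o(1)}\quad\text{if and only if}\quad D(k)\le k^{1-\alpha+o(1)}.$$

If the minimum over signs in (2) is replaced by the average, then $D(\ell)/\ell$ becomes the Rademacher complexity, whose order $\sqrt{h/\ell}$ is the classical rate. Proposition 1 therefore has the following meaning.

> *A teacher who does not know the student can replace the average over signs by the minimum over signs, and can do essentially nothing more.*

For $h\ge2$ one has $D(k)=O(k^{1/2-1/(2h)})$ (Matoušek, 1995). Thus the teacher can always improve the classical exponent, with no condition on the noise. Section 7.3 shows that this fails when $h=\infty$.

### 2.3. Remarks on earlier work

The bounds of Vapnik and Vashist (2009), Pechyony and Vapnik (2010), and Sharoni and Sabato (2023) rely on correcting functions that fit the errors of the student's own rules. Ma, Nowak, Rigollet, Zhang, and Zhu (2018) studied a teacher who selects part of a random sample for a known learner.

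Matoušek, Welzl, and Wernisch (1993) used discrepancy to construct small sets that represent a measure, by repeatedly halving a much larger set. Karnin and Liberty (2019) stressed the analogy between (2) and the Rademacher complexity. Our teacher has no larger set to offer. The examples are given, and other points of $X$ need not have finite names.

Random samples have been improved by deleting or moving points in the case of intervals and axis-parallel boxes (Bilyk & Steinerberger, 2025; Dwivedi, Feldheim, Gurel-Gurevich, & Ramdas, 2019; Smirnov & Vershynin, 2025, 2026). Proposition 2 below, the first step of our construction, is a deletion theorem for every family.

## 3. Background: bounds of separable type

We write $Pg$ for the expectation of a function $g$, and $P_\ell g$ for its mean over the training set. The letters $C$ and $c$ denote positive constants that may change from line to line.

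Let $G$ be a set of real functions and let $a<a'$. We say that $G$ *shatters* a set of points at the levels $a,a'$ if for every subset there is $g\in G$ with $g\ge a'$ on the subset and $g\le a$ on the remaining points.

**Lemma 1.** *Let $v$ be an integer, $1\le v\le2\ell$, such that every set of at most $2\ell$ points shattered at the levels $a,a'$ has at most $v$ points. Let $\rho>1$. Then with probability at least $1-\eta$ all $g\in G$ satisfy*

$$P_\ell\{g\ge a'\}\le\rho P\{g>a\}+r,\qquad P\{g\ge a'\}\le\rho P_\ell\{g>a\}+r,\tag{4}$$

*where $r=C_\rho\,[\,v\ln^2(2e\ell/v)+\ln(1/\eta)\,]/\ell$.*

*Proof.* Fix $2\ell$ points. Regard $g$ as a partial binary vector, equal to 1 where $g\ge a'$ and to 0 where $g\le a$. We complete these vectors by the method of Alon, Hanneke, Holzman, and Moran (2021).

For $G'\subset G$ let $s_i(G')$ be the number of subsets of the positions $i,\dots,2\ell$ shattered by $G'$. If $G'_0$ and $G'_1$ are the parts of $G'$ with values 0 and 1 at position $i$, then

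$$s_i(G')\ge s_{i+1}(G'_0)+s_{i+1}(G'_1).$$

Indeed, a set shattered by either part is shattered by $G'$, and a set shattered by both remains shattered when $i$ is added.

Given $g$, start with $G'=G$ and pass through the positions. At position $i$ write the value $t\in\{0,1\}$ with the larger $s_{i+1}(G'_t)$, taking 0 in a tie. If $g$ has the opposite value, correct the entry and replace $G'$ by $G'_{1-t}$.

The count $s$ starts at no more than $(2e\ell/v)^v$, never increases, stays positive, and is at least halved by each correction. So there are at most $u=v\log_2(2e\ell/v)$ corrections, and their positions determine the completed vector. The set $U$ of completed vectors therefore satisfies

$$|U|\le\sum_{i\le u}\binom{2\ell}{i}\le(2\ell/v)^ue^v\le\exp\{Cv\ln^2(2e\ell/v)\}.$$

The completion of $g$ lies between the indicators of $\{g\ge a'\}$ and $\{g>a\}$.

Now take two independent samples $S,S'$ of size $\ell$, put $\kappa=\sqrt\rho$, and consider the event that for some $g$

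$$\#\{z\in S:g\ge a'\}>\kappa\,\#\{z\in S':g>a\}+t.\tag{5}$$

On this event some vector of $U$ has its sum over $S$ exceeding $\kappa$ times its sum over $S'$ by more than $t$. Exchange the $i$th points of the two samples at random, independently for each $i$. For a fixed vector, each pair contributes to this difference either a non-positive constant or one of two equally likely values $1,-\kappa$. Choose $\lambda>0$ with $e^\lambda+e^{-\kappa\lambda}\le2$. By the exponential Markov inequality, (5) has probability at most $|U|e^{-\lambda t}$.

Finally, a binomial count $Z$ with mean $\nu$ satisfies $|Z-\nu|\le\sqrt{2\nu}$ with probability at least $1/2$, and then $Z\le\kappa\nu+C_\rho$ and $\nu\le\kappa Z+C_\rho$. Hence if one of the inequalities (4) fails on $S$, then with conditional probability at least $1/2$ the event (5), or the same event with $S,S'$ exchanged, occurs with $t=\ell r/\kappa-C'_\rho$. This proves the lemma. ∎

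## 4. The teacher who sees the training set

With a rule $f$ associate the function $q_f(z)=yf(x)$, and let $Q=\{q_f:f\in F\}$. Then $R(f)=(1-Pq_f)/2$. The labels can be absorbed into the signs in (2), so $Q$ also has discrepancy $D(k)$.

**Proposition 2.** *Let $0<\delta\le1/2$. With probability at least $1-\eta$ there is a set $T\subset\{1,\dots,\ell\}$ with $|T|\ge(1-2\delta)\ell$ such that*

$$\sup_{q\in Q}\Big|\sum_{i\in T}q(z_i)-(1-\delta)\ell\,Pq\Big|\le C_\delta\Big[D(\ell)\ln^3(e\ell)+\ln\frac1\eta\Big].\tag{6}$$

*If $D(k)\le Ak^\beta$ for all $k$, where $0<\beta<1$, the right-hand side can be replaced by $C_{\delta,\beta}[A\ell^\beta+\ln(1/\eta)]$.*

That is, by crossing out one percent of the examples the teacher can correct the empirical risks of all rules at once.

*Proof.* Let $G$ be the convex hull of $Q\cup(-Q)$.

*Step 1. Shattering.* Suppose that $G$ shatters $k$ points at the levels $a,a'$. Take the best signs $\sigma$ for these points, and functions $g,g'\in G$ that realize the patterns $\sigma$ and $-\sigma$. Then

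$$k(a'-a)\le\sum_i\sigma_i\big(g(z_i)-g'(z_i)\big)\le2D(k).\tag{7}$$

This relation between margins and discrepancy was used by Alon, Gonen, Hazan, and Moran (2023).

*Step 2. Relative deviations.* Put

$$\rho=(1+\delta)^{1/3},\qquad a_j=\rho^{-j},\qquad c_j=a_{j-1}-a_j.$$

For any $J\ge0$ the positive part of $g\in G$ satisfies

$$g_+\le a_J+\sum_{j=1}^Jc_j\mathbf 1\{g\ge a_j\},\qquad \sum_{j=1}^Jc_j\mathbf 1\{g>a_{j+1}\}\le\rho^2g_+ .$$

For each $j\le J$ apply Lemma 1 at the levels $a_{j+1},a_j$ with failure probability $\eta c_j$. Let $v_j,r_j$ be its parameters and put $r=a_J+\sum_{j\le J}c_jr_j$. Since $\sum c_j\le1$, with probability at least $1-\eta$ all $g\in G$ satisfy

$$P_\ell g_+\le(1+\delta)Pg_++r,\qquad Pg_+\le(1+\delta)P_\ell g_++r.$$

It follows that $|Pg_+-P_\ell g_+|\le\delta P_\ell g_++r$. Adding the same inequality for $-g$, we obtain

$$|Pg-P_\ell g|\le\delta P_\ell|g|+2r.\tag{8}$$

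Let us estimate $\ell r$. The confidence terms contribute at most $C(1+\ln(1/\eta))$, because $\sum c_j\ln(1/c_j)$ converges. By (7), a set of $k$ points shattered at the $j$th pair of levels satisfies $kc_j\le4D(k)$.

In the general case take $v_j=\min(2\ell,\lfloor8D(\ell)/c_j\rfloor)$ and the least $J$ with $a_J\le1/\ell$. Each of the $J$ levels contributes at most $CD(\ell)\ln^2(e\ell)$, so $\ell r$ is bounded by the right-hand side of (6).

If $D(k)\le Ak^\beta$, put $p=1/(1-\beta)$ and $\tau=4A\ell^{\beta-1}$. Let $J$ be the number of indices with $c_j\ge\tau$, so that $a_J\le C\tau$, and take $v_j=\lfloor\ell(\tau/c_j)^p\rfloor$. Fix $p'$ with $1<p'<p$. Since $t\ln^2(2e/t)\le Ct^{p'/p}$ for $0<t\le1$,

$$\sum_{j\le J}c_j\frac{v_j}{\ell}\ln^2\frac{2e\ell}{v_j}\le C\tau\sum_{j\le J}\Big(\frac{\tau}{c_j}\Big)^{p'-1}\le C\tau .$$

Hence $\ell r\le C[A\ell^\beta+\ln(1/\eta)]$.

*Step 3. Weights.* Let $w$ range over the cube $[1-2\delta,1]^\ell$. By the minimax theorem and (8),

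$$\min_w\sup_{g\in G}\Big[\sum_iw_ig(z_i)-(1-\delta)\ell Pg\Big]=\ell\sup_{g\in G}\big[(1-\delta)(P_\ell g-Pg)-\delta P_\ell|g|\big]\le2\ell r.$$

The set $G$ is symmetric, so for the minimizing $w$ the same bound holds for the absolute value.

*Step 4. Rounding.* We follow Lovász, Spencer, and Vesztergombi (1986). Round the weights up to multiples of $2^{-K}$, where $2^K\ge\ell$. This changes each weighted sum by at most 1.

For $s=K,\dots,1$ consider the weights that are odd multiples of $2^{-s}$. Add $\sigma_i2^{-s}$ to them, where $\sigma$ are the best signs for the corresponding points. Replacing $\sigma$ by $-\sigma$ if necessary, we ensure that the total weight does not decrease. The weights stay in $[0,1]$, and each sum changes by at most $2^{-s}D(\ell)$.

At the end the weights form the indicator of a set $T$ with $|T|\ge(1-2\delta)\ell$, and the error is at most $2\ell r+1+D(\ell)$. ∎

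In model (B) the teacher takes $\delta=\min(b,1)/2$ and $\eta=1/\ell$. Whenever $T$ exists, he marks each example outside it with one bit. Every student minimizes the number of errors on the unmarked examples. The excess risk is then at most $2/\ell$ times the left-hand side of (6), for all $H$ simultaneously. Therefore, for $0<\beta<1$,

$$D(k)=O(k^\beta)\quad\text{implies}\quad\varepsilon_B(\ell)=O(\ell^{\beta-1}).\tag{9}$$

## 5. The teacher who sees one example at a time

The set $T$ depends on the whole sample, so the teacher of model (A) cannot point to it. Instead he will state the risks of certain *key rules*, chosen before the sample is drawn. The student will look for subsets of the sample that agree with these risks. A rule need not have a finite name, so the teacher must also make the key rules recognizable through his comments on separate examples.

**Proposition 3.** *For $\ell\ge2$,*

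$$\varepsilon_A(\ell)\le C_{h,b}\,\frac{D(\ell)\ln^6\ell}{\ell}.$$

*If $D(k)=O(k^\beta)$, $0<\beta<1$, then $\varepsilon_A(\ell)=O\big((\ln^3\ell/\ell)^{1-\beta}\big)$.*

This gives the last inequality in (3). The proof occupies the rest of the section.

We may assume that $\ell$ is large. Let $L$ be the least odd integer exceeding $8(h+3)\ln\ell$, and put $m_s=2^sL$. Let $K$ be the largest integer with $m_K\le c_0\ell/\ln^3\ell$, where the small constant $c_0=c_0(h,b)$ is chosen below. Write $m=m_K$.

### 5.1. Choice of the key rules

Let $t_q$ be an integer nearest to $mPq/2$. For a sample $S$ of size $m$ and a subset $T$ of its indices, write $q(T)=\sum_{i\in T}q(z_i)$. Call $S$ *good* if it has a subset $T$ with

$$|q(T)-t_q|\le\Delta\quad\text{for all }q\in Q.$$

By Proposition 2 with $\delta=1/2$, the sample is good with probability at least $9/10$ if we take $\Delta=CD(m)\ln^3(em)$, or $\Delta=Cm^\beta$ in the power case. The number $\Delta$ does not depend on $P$.

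For a list $q_1,\dots,q_M\in Q$ define

$$V(S)=\{T:\ |q_j(T)-t_{q_j}|\le\Delta,\ j=1,\dots,M\}.$$

Let $e_S(q)$ be the lower median of $q(T)$ over $T\in V(S)$, and let it be zero if $V(S)$ is empty.

**Lemma 2.** *There is a list with $M\le7m$, depending on $P$ but not on $S$, such that for every $q\in Q$*

$$\Pr\{|e_S(q)-t_q|>\Delta\}\le1/4.\tag{10}$$

*Proof.* Start with the empty list, and append a function violating (10) as long as there is one. For such a function, with probability at least $1/4-1/10=3/20$ the sample is good and the median errs by more than $\Delta$. For these samples the new constraint removes at least half of $V(S)$.

For good samples $V(S)$ never becomes empty. Thus the quantity

$$E\big[\mathbf 1\{S\text{ is good}\}\log_2|V(S)|\big]$$

stays in $[0,m]$ and decreases by at least $3/20$ at each step. The process stops after at most $20m/3$ steps. ∎

Halving by medians is the idea of the median mechanism of Roth and Roughgarden (2010). Here it is averaged over samples that the teacher does not see. The key rules are $f_1,\dots,f_M$, where $q_j=q_{f_j}$.

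### 5.2. The descriptions

We use the following theorem of Haussler, Littlestone, and Warmuth (1994). There is a deterministic predictor that, for every $f\in F$ and every measure on $X$, given $k$ independent points labelled by $f$, mispredicts $f$ at a new independent point with probability at most $2h/k$.

For $s\ge1$ let $\pi_{s,j}(x)$ be the probability that this predictor errs at the point $x$ when it is trained on $m_{s-1}$ independent points labelled by $f_j$. The teacher knows this function. By the Markov inequality,

$$P\{\pi_{s,j}(x)>1/4\}\le8h/m_{s-1}.\tag{11}$$

The teacher describes an example $(x,y)$ as follows.

1. He draws a tag $(s,i)$, where $0\le s\le K$ and $1\le i\le L$, giving each tag the probability $2m_s/\ell$. These probabilities sum to at most $4mL/\ell\le1$. With the remaining probability the description is empty. We call $s$ the *level* of the example.
2. At level 0 he writes the tag, all the values $f_j(x)$, and all the integers $t_{q_j}$.
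3. At a level $s\ge1$ he writes the tag and the pairs $(j,f_j(x))$ for those $j$ with $\pi_{s,j}(x)>1/4$.

Thus above level 0 he comments only where the student is likely to be mistaken. The resulting triplets are independent and identically distributed.

Each tag, pair, or integer takes $O(\ln\ell)$ bits. The expected number of examples of level 0 is $2L^2$. By (11), the expected number of pairs written at a level $s\ge1$ is at most

$$2m_sL\cdot M\cdot 8h/m_{s-1}=32hLM.$$

The expected total length is therefore at most

$$C\,(mL+L^2M+KhLM)\ln\ell\le C_h\,m\ln^3\ell .$$

We choose $c_0$ so that this does not exceed $b\ell$.

### 5.3. The algorithm of the student

Let $S_{s,i}$ consist of the first $m_s$ examples with the tag $(s,i)$. By the Chernoff bound, all these groups are complete except with probability $(K+1)Le^{-L/4}$. Given the tags, complete groups are independent samples from $P$.

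The student first restores the values of the key rules, level by level. At level 0 they are given. At level $s$, when a value $f_j(x)$ is not listed, he takes the majority vote of the $L$ predictors trained on $S_{s-1,1},\dots,S_{s-1,L}$.

Consider these votes computed with the true values of $f_j$. Each of them errs with probability at most $e^{-L/8}$, by the Hoeffding inequality and the condition $\pi_{s,j}(x)\le1/4$. So all of them are correct except with probability $\ell Me^{-L/8}$. In that case, by induction on $s$, all restored values are correct.

The student can now construct the sets $V(S_{K,i})$ and compute

$$e(q)=\operatorname*{median}_{1\le i\le L}\ e_{S_{K,i}}(q).$$

He returns a rule $f\in H$ that maximizes $e(q_f)$. If some group is incomplete, he returns any rule of $H$.

To estimate the accuracy, again consider $e(q)$ computed with the true values of the key rules. By (10) and the Hoeffding inequality, for fixed $q$ we have $|e(q)-t_q|\le\Delta$ except with probability $e^{-L/8}$.

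There is a set $Q_0\subset Q$ of size at most $C_h\ell^h$ such that each $q\in Q$ has some $q_0\in Q_0$ with $P\{q\ne q_0\}\le1/\ell$ (Haussler, 1995). The sets $\{q\ne q'\}$, for $q,q'\in Q$, have VC dimension $O(h)$. Apply Lemma 1 to their indicators at the levels $0,1$. Except with probability $1/\ell$, every such pair $q,q_0$ differs on at most $C\ln^2\ell$ training examples. Then the sums $q(T)$ and $q_0(T)$ differ by at most $C\ln^2\ell$ for every $T$, and so do their medians.

Taking the union over $Q_0$, we see from the choice of $L$ that all the exceptional probabilities sum to $O(1/\ell)$. Outside them,

$$\sup_{q\in Q}|e(q)-mPq/2|\le\Delta+C\ln^2\ell ,$$

and the excess risk of every student is at most $2(\Delta+C\ln^2\ell)/m$. Since $m\ge c_0\ell/(2\ln^3\ell)$, Proposition 3 follows. ∎

## 6. Why no teacher can do better

We now prove the first inequality in (3), by turning a successful teacher into good signs for (2). Only students who choose between two rules are needed. In all the problems used, $y$ is a function of $x$, as in the Oracle bound of Vapnik and Vashist.

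The counting argument is Beck's (1981) partial colouring method. Huang and Yi (2017) and Wei and Yi (2018) used discrepancy to bound the number of bits needed for approximate counting. Our students only compare risks, so we must also pass from comparisons to values.

Fix $N$ distinct points, where $N$ exceeds a constant $N_0(h,b)$. Let $F_N\subset F$ contain one rule for each restriction of $F$ to these points, so that $|F_N|\le(N+1)^h$. A labelling $y\in\{-1,1\}^N$ defines a problem in which $x$ is uniform on the points. Denote its risk by $R_y$.

Choose an odd integer $L$ of order $\ln N$ with $|F_N|^2e^{-L/8}\le1/4$. For large constants $C_1,C_2$ put

$$\ell=\Big\lfloor\frac{N}{C_1L}\Big\rfloor,\qquad \gamma=4\varepsilon_B(\ell)+\frac{C_2\ln N}{N}.$$

Take a teacher and an algorithm whose expected excess risk is always at most $\gamma/4$.

*Step 1. One record answers all comparisons.* If the risks of $f,f'\in F_N$ differ by more than $\gamma$, the student with $H=\{f,f'\}$ chooses the worse rule with probability at most $1/4$. Repeat the teaching independently $L$ times and decide each pair by majority. With probability at least $3/4$ all such pairs are decided correctly. By (1), with probability at least $3/4$ the descriptions have total length at most $4bL\ell$. So for every $y$ both events occur with probability at least $1/2$.

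The locations of the $L\ell$ examples and the random choices of the algorithm do not depend on $y$. We can therefore fix them so that, for at least half of the labellings, some *record* of observed labels and descriptions has both properties. Assign one such record to each of these labellings.

Ending each description with a third symbol shows that there are at most $2^{L\ell}3^{(4b+1)L\ell}$ records. For large $C_1$ this is at most $2^{N/20}$.

*Step 2. From comparisons to values.* The *histogram* of $y$ is the list of numbers

$$\#\{f\in F_N:R_y(f)\le j\gamma\},\qquad j=0,1,\dots,\lfloor1/\gamma\rfloor.$$

There are at most $(|F_N|+1)^{1+1/\gamma}$ histograms, which is at most $2^{N/20}$ for large $C_2$ and $N_0$. We claim that if $y$ and $y'$ have the same record and the same histogram, then

$$|R_y(f)-R_{y'}(f)|\le3\gamma\quad\text{for all }f\in F_N.\tag{12}$$

Indeed, suppose that $R_{y'}(f)>R_y(f)+3\gamma$. Choose $j$ with $R_y(f)+\gamma\le j\gamma<R_y(f)+2\gamma$. The $j$th entry of the histogram counts $f$ for $y$ but not for $y'$. Hence it counts some $f'$ for $y'$ but not for $y$. Then

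$$R_y(f')>j\gamma\ge R_y(f)+\gamma,\qquad R_{y'}(f)>j\gamma+\gamma\ge R_{y'}(f')+\gamma .$$

The majority must choose $f$ under $y$ and $f'$ under $y'$. This is impossible, since the records coincide. Exchanging $y$ and $y'$ completes the proof of (12).

*Step 3. The signs.* At least $2^{0.9N-1}$ labellings share a record and a histogram. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ elements, so two of these labellings, $y$ and $y'$, differ at more than $N/4$ points. By (12), the vector $\sigma=(y-y')/2$ satisfies

$$\Big|\sum_i\sigma_if(x_i)\Big|=N|R_y(f)-R_{y'}(f)|\le3\gamma N\le C\big(1+\ell\varepsilon_B(\ell)\big)\ln N$$

for all $f\in F$. We have thus given signs to more than a quarter of the points.

Start with any set of at most $k$ points and repeat this construction on the points that have no sign yet. After $O(\ln k)$ rounds at most $N_0$ points remain, and we give them arbitrary signs. Adding the errors, we obtain

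$$D(k)\le C\Big(1+\max_{\ell\le k}\ell\varepsilon_B(\ell)\Big)\ln^2k .$$

This completes the proof of Proposition 1. ∎

## 7. Three examples of families of students

We return to the situations of the Introduction. In two of them we will prove lower bounds that have no logarithmic loss and show the dependence on $b$. Both use model (B), and hence apply to model (A) as well.

Let $x$ be uniform on $N$ points whose labels $y\in\{-1,1\}^N$ are chosen uniformly at random. Let $W$ denote the training triplets and put $\mu=E[y\mid W]$. We write $(u,a)=\sum_xu_xa_x$ and $|a|$ for the Euclidean norm.

**Lemma 3.** *Put $B=4(b+1)\ell$. Then $E|\mu|^2\le B$, and $E|(\mu,a)|^2\le|a|^2$ for every fixed complex vector $a$.*

*Proof.* The second inequality follows from Jensen's inequality, since $E|(y,a)|^2=|a|^2$.

For the first, note that the locations of the examples are independent of $y$. The observed labels have entropy at most $\ell\ln2$. The descriptions have entropy at most $(b+1)\ell\ln3$, by (1) and the ternary code used above. So the mutual information satisfies $I(y;W)\le B/2$. On the other hand, independence of the labels and Pinsker's inequality give

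$$I(y;W)\ge\sum_xI(y_x;W)\ge\tfrac12E|\mu|^2 .\qquad∎$$

We choose $H$ at random, independently of $(y,W)$. Suppose that $H$ requires the student to give one common label $s$ to a set of points with indicator vector $a$, and leaves this choice independent of his other choices. The contribution of this set to the excess risk is $[\,|(y,a)|-s(y,a)\,]/(2N)$. Its expectation is at least

$$\frac{E|(y,a)|-E|(\mu,a)|}{2N}.\tag{13}$$

### 7.1. Students who use hyperplanes

**Proposition 4.** *Let $F$ be the family of rules $\operatorname{sgn}[(w,x)+w_0]$ in $R^n$, $n\ge2$. Then for all $\ell\ge2$*

$$c_n\big((b+1)\ell\big)^{-\frac12-\frac1{2n}}\le\varepsilon_B(\ell)\le C_{n,b}\,\ell^{-\frac12-\frac1{2n}},\qquad \varepsilon_A(\ell)\le C_{n,b}\Big(\frac{\ln^3\ell}{\ell}\Big)^{\frac12+\frac1{2n}}.$$

That is, to reach the rate $1/\ell$ the teacher needs at least of order $\ell^{(n-1)/(n+1)}$ bits per example, even if every student has only two rules. For a student whose two rules he knows, one bit is enough.

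*Proof.* For half-spaces $D(k)=O(k^{1/2-1/(2n)})$ (Matoušek, 1995), so the upper bounds follow from (9) and Proposition 3. For the lower bound we combine Lemma 3 with the Fourier method of discrepancy theory (Beck & Chen, 1987).

Take the grid $\{1,\dots,r\}^n$, so that $N=r^n$. Let $\theta$ be uniform on the unit sphere, and let $t$ be uniform on the interval of length $\Lambda=2r\sqrt n+2$ centred at zero. The set $H$ consists of the two rules

$$\operatorname{sgn}[(\theta,x)-t\pm1/2].$$

Almost surely they differ exactly on the grid points of the slab $|(\theta,x)-t|\le1/2$. Let $a$ be its indicator. Then $\omega^2:=E|a|^2=N/\Lambda$, which has order $r^{n-1}$.

Some coordinate of $\theta$ is at least $1/\sqrt n$ in absolute value. Counting along the grid lines in that direction gives $|a|^2\le(\sqrt n+1)r^{n-1}$. By Khintchine's inequality,

$$E|(y,a)|\ge\frac{E|a|}{\sqrt3}\ge\frac{\omega^2}{\sqrt3\,\max|a|}\ge c_1\omega,\tag{14}$$

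where $0<c_1<1$ depends only on $n$.

To bound $E|(\mu,a)|$, consider the periodic function

$$\Phi(\xi)=E\Big|\sum_x\mu_xe^{-2\pi i(\xi,x)}\Big|^2 .$$

By Lemma 3, $\Phi\le N$ everywhere. By Parseval's identity, its integral over any unit cube of periods is $E|\mu|^2\le B$. Plancherel's identity in the variable $t$ gives

$$E(\mu,a)^2=\frac1\Lambda\,E_\theta\int_{-\infty}^{\infty}\Phi(u\theta)\Big(\frac{\sin\pi u}{\pi u}\Big)^2du .$$

Let $0<\zeta\le1$. The part $|u|\le\zeta$ of the integral is at most $2\zeta N$. In polar coordinates, the average over $\theta$ of the other part is at most

$$C_n\int_{|\xi|>\zeta}\Phi(\xi)|\xi|^{-n-1}d\xi\le C_nB\Big(\zeta^{-n-1}+\sum_{k\in Z^n\setminus\{0\}}(|k|_\infty/2)^{-n-1}\Big)\le C'_nB\zeta^{-n-1}.$$

Here we integrated separately over the unit cubes centred at the points of $Z^n$. Therefore

$$E(\mu,a)^2\le\omega^2\big(2\zeta+C'_n\zeta^{-n-1}B/N\big).$$

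Take $\zeta=c_1^2/16$, and then the least $r$ for which the second term in the parentheses is at most $c_1^2/8$. This $r$ has order $B^{1/n}$, and $E|(\mu,a)|\le c_1\omega/2$. By (13) and (14), the excess risk averaged over $y$ and $H$ is at least

$$\frac{c_1\omega}{4N}\ge c\,r^{-(n+1)/2}\ge c'B^{-\frac12-\frac1{2n}}.$$

Hence the same bound holds for some fixed problem and some fixed $H$. ∎

The proof applies equally to a student who, at the test stage, observes only whether $x$ lies below, inside, or above the slab, and who may use any function of this observation.

### 7.2. Students who use decision trees

Let $F$ consist of the decision trees in $R^n$ that have at most $s$ leaves and compare one coordinate with a threshold in each node. This family has finite VC dimension. Each rule is a signed sum of at most $s$ indicators of axis-parallel boxes. The discrepancy of boxes on $k$ points is $O(\ln^{n-1/2}k)$ (Nikolov, 2017). So Proposition 3 gives

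$$\varepsilon_A(\ell)\le C_{n,s,b}\,\frac{\ln^{n+6}\ell}{\ell}.$$

Here one set of descriptions gives every student the rate of his own Oracle, up to a logarithmic factor.

### 7.3. Students whose features are unknown

For a map $\varphi:X\to\{1,\dots,d\}$ let $H_\varphi$ be the set of all rules that depend only on $\varphi(x)$. These rules are hyperplanes in the space of $d$ indicator features. Without a teacher, empirical risk minimization in $H_\varphi$ has expected excess risk $O(\sqrt{d/\ell})$.

**Proposition 5.** *Let $X$ be infinite and $8\le d\le\ell$. For every teacher satisfying (1) and every algorithm there are $P$ and $\varphi$ for which the expected excess risk in $H_\varphi$ is at least*

$$c\sqrt{\frac{d}{(b+1)\ell}},$$

*where $c$ is an absolute constant.*

That is, a bit from such a teacher is worth no more than a constant number of ordinary examples.

*Proof.* Take $N=\lceil32B\rceil$ points and choose their values $\varphi(x)$ independently and uniformly. Let $a$ be the indicator of one of the $d$ cells, and put $\nu=N/d\ge1$.

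The variable $Y=(y,a)$ satisfies $EY^2=\nu$ and $EY^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $E|Y|\ge\sqrt\nu/2$. By Lemma 3,

$$E(\mu,a)^2\le\frac{E(\sum_x\mu_x)^2}{d^2}+\frac{E|\mu|^2}{d}\le\nu\Big(\frac18+\frac1{32}\Big),$$

so $E|(\mu,a)|\le0.4\sqrt\nu$. Summing (13) over the $d$ cells gives the lower bound $\sqrt{d/N}/20$. ∎

The construction can be placed on any $N$ points shattered by $F$. So for a family of infinite VC dimension no teacher satisfying (1) improves the order $1/\sqrt\ell$, even for students with at most $2^8$ rules.

## 8. Conclusion

The rate of the Oracle SVM uses two kinds of knowledge: knowledge of the problem and knowledge of the student. Proposition 1 measures what the first is worth when the second is limited to a family $F$. The classical exponent can be improved exactly when $F$ has finite VC dimension, and the discrepancy of $F$ determines how close it can come to the exponent of the Oracle.

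These results concern information, and we make no claim that the algorithms are efficient. We have not determined the exact logarithmic factors in (3). The teacher of Section 5 leaves most descriptions empty and writes a few long ones. Whether model (A) has the same exponent when every description has bounded length remains open.
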